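# Accountability against Coalitions in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

Rational agents that exchange data over a changing network must be given a reason to keep sending. Vilaça and Rodrigues showed that this requires *timely punishments*: the victim of an omission must soon be able to reach, without the offender's help, someone who meets the offender. They left collusion open. They expected that it would require paths avoiding all accomplices, and that their protocols would resist it given such paths.

We study coalitions that pool their information and maximize their total utility. We show that, if agents are patient enough and the protocol may depend on the utilities and on the delay bound, collusion requires no additional network condition. Timely punishments suffice against coalitions of every size. We also determine the patience required. Consider $n$ agents, coalitions of size at most $k\le n/2$, delay bound $\rho\ge3$ and a fixed punishment cost $\pi>1$. As $k$ grows, the worst-case threshold for the discount factor $\delta$ is
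$$1-\delta^\rho=(1-o(1))\,\frac{\pi-1}{k(n-k)}.$$

Our protocol punishes innocent agents, and this is unavoidable. In one timely network, every protocol that resists pairs makes each of $n-2$ bystanders lose at least as much as the offender saved. Among protocols that are deterministic until the first deviation, and for patient agents, paths avoiding all accomplices are exactly what is needed to spare bystanders. Finally, high connectivity and knowledge of degrees do not suffice for a single protocol, with no omissions and with bounded punishments, to resist pairs for all utilities.

## 1 Introduction

In file-sharing and gossip systems, an agent benefits from what it receives and pays for what it sends. When the network is dynamic, an agent that withholds its data may never meet the victim again, so the punishment has to come from others. Vilaça and Rodrigues [12] model this as a repeated game on a network chosen by an oblivious adversary. A protocol *enforces accountability* if agents exchange their data and, whichever network is chosen, no agent gains by deviating at any point. Their results concern individual deviations. We ask how far they extend to coalitions.

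*Collusion.* The protocols of [12] forward accusations to the future neighbours of the offender. An accomplice that lies on every route can discard them. The closing section of [12] therefore proposes to strengthen both the necessary and the sufficient conditions, by asking for routes that avoid every member of a coalition. We call this stronger condition *redundancy*.

*Contributions.* We show that (1) redundancy is not necessary for resisting coalitions, and we find the patience needed without it, (2) redundancy characterizes when bystanders can be spared, for protocols that are deterministic until the first deviation, and (3) redundancy is not sufficient for extending to coalitions the utility-independent protocol of [12].

*Collective Punishments.* Timely punishments imply that a cut of the network, once crossed, is crossed again every $\rho$ rounds. A coalition can thus hide the offender from the informed agents, but it cannot avoid meeting them. These agents do not know who the accomplices are, so in our protocol they punish all their neighbours with a small probability. This acts as interest on a debt, whose principal the victim collects if it meets the offender again. To make agents willing to forward such accusations, we keep one copy of each accusation per potential target, and we never ask an agent to forward its own copy.

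*Summary of Results.* Let $r=1-\delta^\rho$, $\kappa=\min(k,\lfloor n/2\rfloor)$ and $Q=\kappa(n-\kappa)$. The sufficient conditions below use protocols that depend on $\pi$, $\delta$ and $\rho$. The constant 20 assumes $\pi\le2$.

| Goal | Necessary | Sufficient |
|---|---|---|
| Resist coalitions of size $k$ | Timely punishments [12]; $Qr\le\pi-1$ in the worst case, for $\rho\ge3$ (Theorem 1) | Timely punishments and $20Qr\le\pi-1$; for fixed $\pi$, the factor 20 improves to $1+o(1)$ as $\kappa\to\infty$ (Corollary 1) |
| Also spare bystanders | Redundancy, for protocols deterministic until the first deviation (Theorem 4) | Redundancy and $20(n-1)r\le\pi-1$ (Theorem 5) |

For coalitions of unrestricted size, the threshold is therefore $r\sim4(\pi-1)/n^2$. Theorem 3 bounds the harm to bystanders from below for arbitrary protocols. Theorem 6 proves contribution (3).

*Related work.* The closest work is [12], from which we take the model, punishment opportunities and evasive strategies. We know of no earlier theorem on coalitions in that model. Punishing the innocent is the basis of Kandori's contagion equilibria [5]. Sugaya and Wolitzky [11] study enforcement by communication under random matching, and Nava and Piccione [10] study uncertain static networks. These works consider individual deviations.

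Cuts govern enforcement in the social collateral models of [6, 3], where the network is static and each link has a given value that can be forfeited. Ali and Liu [2] study coalitions in repeated games with public monitoring, and find that secret transfers make them hard to punish. Our solution concept follows the idea of Wong and Alvisi [13] that colluders may help each other provided that the service is preserved. Reliable communication in dynamic networks with Byzantine relays does require large vertex cuts [9]. We avoid this requirement because rational relays can be held liable.

## 2 Model

We use the model of [12]. The agents are $\mathcal N=\{1,\dots,n\}$, with $n\ge2$, and rounds are synchronous. At the start, an adversary chooses an evolving graph $G=(G^1,G^2,\dots)$ from a commonly known set $\mathcal G^*$. Graphs are undirected and edges are private. Two agents *meet* in round $m$ if they are adjacent in $G^m$.

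Before acting, each agent learns some information about $G^m$, including its neighbours. Our protocols use only the identities of the neighbours and the round number. Except for Theorem 6, our lower bounds hold whatever else the agents know about $G$.

### 2.1 Pairwise Exchanges

In each round, agents simultaneously choose an *individual action* towards each neighbour. An agent may *cooperate* or *punish*, attaching a message from a finite alphabet in both cases. It may also *defect*, sending nothing. The utilities are as follows.

| Action | Sender | Receiver |
|---|---|---|
| cooperate | $-1$ | $\beta-\alpha$ |
| punish | $-1$ | $\beta-\alpha-\pi$ |
| defect | $0$ | $0$ |

We make only the assumptions of the general exchanges of [12], namely $\alpha\ge0$ and $\pi\ge\beta>1+\alpha$. Utilities are summed over neighbours and discounted by $\delta\in(0,1)$ per round. Mutual cooperation maximizes the total utility of the two ends of an edge.

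A protocol is a profile of strategies. It is a *$\mathcal G^*$-Oblivious Adversary Perfect Equilibrium* ($\mathcal G^*$-OAPE) if there are consistent beliefs under which no player gains by deviating, for any $G\in\mathcal G^*$ and at any information set. Beliefs are *consistent* if they are limits of the conditional probabilities, given $G$, of one sequence of completely mixed protocols that converges to the protocol [7]. A protocol *enforces accountability* if it is a $\mathcal G^*$-OAPE and everyone cooperates until someone deviates.

### 2.2 Enforcing Accountability against Coalitions

A *coalition* $K\subseteq\mathcal N$ acts as one player. It sees all observations of its members, chooses all their actions, and receives the sum of their utilities.

Two requirements are out of reach for simple reasons. We cannot ask that no single member gains, as in [1], because an accomplice can let its partner defect on it. Nor can we ask members to punish each other, because nobody else observes whether they do. We therefore let each coalition have its own strategy.

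*Solution Concept.* A *$k$-protocol* specifies a strategy $\sigma_K$ for every coalition of size at most $k$. It *enforces $k$-accountability* if, for every partition $\mathcal P$ of $\mathcal N$ into such coalitions, the profile $(\sigma_K)_{K\in\mathcal P}$ enforces accountability in the game whose players are the blocks of $\mathcal P$. Many coalitions may thus be present at once, and $\sigma_K$ does not depend on how the other agents are grouped. For $k=1$ this is the definition of [12].

Most of our lower bounds use a weaker property. An ordinary protocol is *$k$-proof* if everyone cooperates until someone deviates and, for every $G\in\mathcal G^*$, no coalition of size at most $k$ can increase its expected utility as computed in round 1. If a $k$-protocol enforces $k$-accountability, then its singleton strategies form a $k$-proof protocol. To see this, take the partition into $K$ and singletons.

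## 3 Key Concepts

*Safe-bounded protocols.* A $k$-protocol is *safe* if none of its strategies ever defects. It has *duration* $T$ if, for every partition, every $G\in\mathcal G^*$ and every history of $s$ rounds, following the protocol from round $s+1$ makes everyone cooperate in all rounds after $s+T$. It is *bounded* if it has finite duration and finitely many states.

*Punishment Opportunities.* Suppose that $i$ and $j$ meet in round $m$. A meeting of $i$ and $l$ in round $m'>m$ is a *punishment opportunity* (PO) of $i$ for it if there is a walk from $j$ to $l$, possibly empty, that avoids $i$ and whose edges occur in strictly increasing rounds strictly between $m$ and $m'$.

We call $G$ *$\rho$-timely* if both participants of every meeting have a PO for it within $\rho$ rounds. The adversary is $\rho$-timely if every $G\in\mathcal G^*$ is. The *timely punishments* condition of [12] says that this holds for some $\rho$.

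*Recurrent Cuts.* We call $G$ *$\rho$-recurrent* if every cut that is crossed by an edge in some round $m$ is crossed again in one of the rounds $m+1,\dots,m+\rho$. By induction, such a cut is crossed in every $\rho$ consecutive rounds after $m$. The usual flooding argument [8] then shows that a coalition cannot avoid informed agents.

**Lemma 1.** *Let $G$ be $\rho$-recurrent, and let $i\in K$ and $j\notin K$ meet in round $m$. Suppose that $j$ holds a message at the start of round $t>m$, and that from then on every holder outside $K$ sends it to all its neighbours. Divide the rounds from $t$ onwards into windows of length $\rho$. In all but at most $n-2$ windows, some agent outside $K$ that already holds the message meets a member of $K$.*

*Proof.* Let $S$ be the set of holders outside $K$ at the start of a window. It contains $j$ but not $i$, so an edge left $S$ in round $m$. Hence an edge leaves $S$ during the window. Either its other end is in $K$, or $S$ grows. Since $1\le|S|\le n-1$, the set grows at most $n-2$ times. ∎

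**Proposition 1.** *Every $\rho$-timely evolving graph is $\rho$-recurrent. Every $\rho$-recurrent evolving graph is $(n-1)\rho$-timely.*

*Proof.* Suppose that $\{i,j\}$ crosses a cut in round $m$. The walk of a timely PO, followed by the edge $\{l,i\}$, joins $j$ to $i$ within rounds $m+1,\dots,m+\rho$. One of its edges crosses the cut. For the second claim, apply Lemma 1 with $K=\{i\}$ and $t=m+1$. One of the first $n-1$ windows contains a PO. ∎

*Beliefs.* A coalition that hears of a defection between two other agents can always attribute the news to a false message.

**Proposition 2.** *For every safe $k$-protocol and every partition, there are consistent beliefs under which each block $K$, at each information set, gives probability zero to the histories that contain a defection between two agents outside $K$.*

*Proof.* For small $\eta>0$, perturb each prescribed individual action independently. Replace it by a defection with probability $e^{-1/\eta}$, and by a uniform choice among the $N$ non-defecting individual actions with probability $\eta$. The perturbed protocols are completely mixed and converge to the protocol as $\eta\to0$.

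Fix $G$. A history with $M$ individual actions, of which $x$ are defections, has probability between $(\eta/N)^Me^{-x/\eta}$ and $e^{-x/\eta}$. Suppose that it contains a defection between agents outside $K$. Replacing that one action by a cooperation gives another history in the same information set of $K$. The ratio of the two probabilities is at most $e^{-1/\eta}(N/\eta)^M$, which tends to zero.

Each conditional probability depends on a finite prefix of $G$, so there are countably many of them. They all converge along some sequence $\eta\to0$, and the limits are the required beliefs. ∎

*Evasive strategies.* Suppose that $i$ and $j$ meet in round $m$. In the *evasive run* of an ordinary protocol, $i$ replaces its round-$m$ action towards $j$ by a defection, and afterwards behaves as if it had sent the prescribed action. There is no other deviation. The *honest run* has no deviation at all.

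The *loss* $\ell(v)$ of agent $v$ is its utility in the honest run minus its expected utility in the evasive run, discounted to round $m$. A protocol *spares bystanders* if $\ell(v)\le0$ for every $v\notin\{i,j\}$, every such meeting and every $G\in\mathcal G^*$.

## 4 Enforcing Accountability against Coalitions with Weakest Adversary

We first bound the patience that any protocol needs, and then give a protocol that matches the bound. Recall that $r=1-\delta^\rho$. Note that $Q=\kappa(n-\kappa)$ is the largest value of $|K|(n-|K|)$ for $|K|\le k$.

### 4.1 Need for Patience

A coalition may meet all other agents at once and then keep only one link to them. That link must carry the punishment for $Q$ defections.

**Theorem 1.** *For all $n$, $k$ and $\rho\ge3$, there is a $\rho$-timely $G$ such that, if $G\in\mathcal G^*$ and some protocol is $k$-proof, then $Qr\le\pi-1$.*

*Proof.* Fix $K$ with $|K|=\kappa$. Let $G^1$ be complete. In every later round, let $K$ and $\mathcal N\setminus K$ be cliques. Join them by one fixed edge, the *bridge*, in rounds $3,3+\rho,3+2\rho,\dots$

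We check that $G$ is $\rho$-timely. Clique edges and the bridge recur within $\rho$ rounds. Consider any other edge $\{i,j\}$ of round 1. Agent $j$ reaches its own end of the bridge by round 2, and that end meets the other end in round 3. The other end either is $i$ or meets $i$ in round $4\le1+\rho$.

Let the members of $K$ always cooperate with each other and always defect on everyone else. They gain $Q$ in round 1. At each later use of the bridge they receive at least $\beta-\alpha-\pi$ in place of $\beta-\alpha-1$, so they lose at most $\pi-1$. The protocol is $k$-proof, so $Q\le(\pi-1)\delta^2/r\le(\pi-1)/r$. ∎

### 4.2 A $\mathcal G^*$-OAPE for Coalitions with Timely Punishments

We now define a $k$-protocol $\vec\sigma^{\rm col}$. Fix an integer $b>n$ and divide time into *epochs* of $\Lambda=b\rho$ rounds. Set
$$\gamma=\delta^\Lambda,\qquad p=\frac1\gamma,\qquad q=\frac{1-\gamma}{(b-n)\gamma^2}.$$
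Here $p$ is the principal and $q$ is the interest. Let $E$ be the least integer with $\gamma^E\le2/(b-n+2)$.

An *alarm* is an ordered pair $(j,i)$ of distinct agents, meaning that $i$ defected on $j$. Agent $u$ keeps a counter $g_u(i)\in\{0,\dots,E\Lambda\}$ for every $i\ne u$, and a set of alarms $A_u(v)$ for every *target* $v$. Initially the counters are zero and the sets are empty. The target of an alarm need not be either of the agents named in it.

> **Algorithm 1.** One round of $\sigma^{\rm col}_K$, for a member $u\in K$.
>
> 1. If an epoch begins, set $A_u(v)\gets\{(u,i):g_u(i)>0\}$ for every $v$.
> 2. Cooperate with every neighbour in $K$. Punish each neighbour $v\notin K$ with probability
> $$\frac{p\cdot\mathbf 1[g_u(v)>0]+q\cdot\min(|A_u(v)|,Q)}{\pi},$$
> and otherwise cooperate with it. Attach to each of these actions the sets $A_u(w)$ for all targets $w\notin K$, and empty sets for the targets in $K$.
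> 3. For every target $v$, add to $A_u(v)$ all alarms received for $v$.
> 4. For every neighbour $i$, set $g_u(i)\gets E\Lambda$ if $i$ defected on $u$, and $g_u(i)\gets0$ otherwise. Decrease by one every positive counter of a non-neighbour.

An agent acting alone runs the case $K=\{u\}$. A larger coalition differs only in that it shields its members.

**Theorem 2.** *If the adversary is $\rho$-timely and $\pi\ge p+qQ$, then $\vec\sigma^{\rm col}$ is safe and bounded and enforces $k$-accountability. If $Q$ is replaced by $n(n-1)$ in both the hypothesis and the protocol, then the strategies are optimal after every history, and hence under all beliefs.*

*Proof.* The probability in Step 2 is at most 1 by hypothesis. The protocol never defects and has finitely many states. If nobody deviates, no counter becomes positive and everyone cooperates. Once deviations stop, all counters reach zero within $E\Lambda$ rounds, and all alarms disappear when the next epoch begins. Thus the duration is at most $(E+1)\Lambda$.

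Fix a partition, a block $K$ and $G\in\mathcal G^*$. Call the agents outside $K$ *outsiders*. Fix a history $h$ that ends just before round $m_0$ and contains no defection between outsiders. By Proposition 2, it suffices to show that $\sigma_K^{\rm col}$ is optimal after $h$ when all other blocks follow the protocol.

From round $m_0$ on, outsiders never defect. They all forward the alarms whose target is in $K$, however they are grouped. When an outsider $u$ meets a member $v$, call the numerator in Step 2 the *charge* of that meeting. It is the expected cost of the punishment to $K$. The charges are determined by $G$, $h$ and the actions of $K$.

Compared with universal cooperation, the expected utility of $K$ changes by at most the expected discounted number of its defections on outsiders, minus the expected discounted charges. Equality holds for $\sigma_K^{\rm col}$, which makes no defections. So fix any infinite sequence of actions of $K$ from round $m_0$, and let $F$ be its set of defections on outsiders. It suffices to show that its discounted charges exceed those of $\sigma_K^{\rm col}$ by at least the discounted size of $F$.

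Let $f\in F$ be a defection of $i$ on $j$ in round $m$. Let $m^*\le\infty$ be the next round in which they meet, and define the interval of rounds
$$J_f=(m,\ \min(m^*,m+E\Lambda)].$$
We prove three facts.

**(a)** *Fact 1: We may assume that, from round $m_0$ on, $K$ sends no alarm whose target is in $K$.*

Deleting these alarms leaves $F$ and the outsiders' counters unchanged. By induction on rounds, it can only shrink the sets $A_u(v)$ with $u\notin K$ and $v\in K$. Hence no charge increases.

**(b)** *Fact 2: The charges are those of $\sigma^{\rm col}_K$ plus one contribution for each $f\in F$. The contribution of $f$ consists of $p$ in round $m^*$, if $m^*\in J_f$, and of $q$ for each meeting of an outsider $u$ and a member $v$ with $(j,i)\in A_u(v)$, during the epochs that begin in $J_f$.*

The counter $g_j(i)$ is positive at the start of each round in $J_f$, where it would be zero under $\sigma^{\rm col}_K$. The intervals belonging to one pair $(j,i)$ are disjoint. Outside them, the counter is the same as under $\sigma^{\rm col}_K$. This accounts for the terms in $p$.

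By Fact 1, outsiders receive alarms with targets in $K$ only from each other. During the epoch that contains $m_0$, their sets for these targets therefore do not depend on $F$. In a later epoch, an outsider $j$ raises $(j,i)$ exactly when $g_j(i)>0$ at the start of the epoch. The alarm then spreads in a way that depends only on $G$ and $K$.

No outsider has defected on another, so every such alarm has $i\in K$. There are at most $|K|(n-|K|)\le Q$ of them. The minimum in Step 2 thus equals $|A_u(v)|$, and the terms in $q$ add up as claimed.

**(c)** *Fact 3: The contribution of $f$, discounted to its round $m$, is at least 1.*

Suppose that $s$ epochs begin in $J_f$. The $x$-th of them ends before round $m+(x+1)\Lambda$. In each of them, $j$ raises $(j,i)$ for all targets in $K$, and these copies travel together among the outsiders. By Proposition 1 and Lemma 1, at least $b-n+2$ of the $b$ windows of the epoch contain a meeting that adds $q$. Discounted to round $m$, these terms sum to at least
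$$(b-n+2)\,q\sum_{x=1}^{s}\gamma^{x+1}=\frac{b-n+2}{b-n}\,(1-\gamma^s).\tag{1}$$
If $m^*\notin J_f$, then $s=E$, and (1) is at least 1 by the choice of $E$. If $m^*\in J_f$, then $m^*-m<(s+1)\Lambda$, so the principal is worth at least $p\gamma^{s+1}=\gamma^s$. Together with (1), this is again at least 1.

Summing Fact 3 over $F$ proves that $\sigma_K^{\rm col}$ is optimal after $h$.

The restriction on $h$ was used only to remove the minimum in Fact 2. With $n(n-1)$ in place of $Q$, the minimum never has any effect. Alarms raised by one outsider against another then add charges that do not depend on $F$, so the proof applies to every history. ∎

We now choose $b$ and compare the result with Theorem 1.

**Corollary 1.** *For every $\rho$-timely adversary, a safe-bounded $k$-protocol enforces $k$-accountability in each of the following cases:*

1. *$\pi\le2$ and $20Qr\le\pi-1$;*
2. *$Qr\le\theta(\pi-1)$ for some $\theta<1$, and $\kappa$ exceeds a constant that depends only on $\theta$ and $\pi$;*
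3. *$\delta$ is sufficiently close to 1, given $n$, $\rho$ and $\pi$.*

*Proof.* Take $b=n+\lceil n\sqrt\kappa\rceil\le3n\sqrt\kappa$, and let $x=br$. Since $Q\ge\kappa n/2$, we have $x\le6Qr/\sqrt\kappa$. Also $\gamma=(1-r)^b\ge1-x$.

For $x\le1/2$ we have $(1-x)^{-1}\le1+2x$ and $(1-x)^{-2}\le1+6x$. Using $b/(b-n)\le1+1/\sqrt\kappa$, we obtain
$$p+qQ\le1+Qr\left[\frac{12}{\sqrt\kappa}+\Big(1+\frac1{\sqrt\kappa}\Big)(1+6x)\right].$$
The bracket is at most 20 whenever $x\le1/2$. In case 1 we have $x\le0.3$, and in case 3 both $x$ and $Qr$ tend to zero. In case 2 we have $x\le6(\pi-1)/\sqrt\kappa$, so the bracket tends to 1 as $\kappa$ grows. Theorem 2 applies in all three cases. ∎

### 4.3 Complexity

A message contains one bit per target and alarm, so it has $O(n^3)$ bits. This is the same order as in the protocol of [12] for connected networks. The definition of $E$ gives $bE\le(\ln b)/r+b$, so the duration is at most $\rho((\ln b)/r+2b)$.

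Fact 3 only becomes easier as $\delta$ grows, so parameters chosen for one discount factor work for all larger ones. For $\pi\le2$, choosing them at $r=(\pi-1)/(20Q)$ gives duration $O(\rho Q\log n/(\pi-1))$.

## 5 Enforcing Accountability without Harming Bystanders

Protocol $\vec\sigma^{\rm col}$ punishes agents that have done nothing wrong. We now study when this can be avoided.

### 5.1 Need for Collective Punishments

Suppose that a small set $C$ separates the victim from the offender. If $C$ colludes with the offender, it can hide the defection from the offender's side, so the victim's side must punish $C$. If $C$ colludes with the victim, it can invent a defection, so the offender's side cannot compensate $C$. The proof combines the dual evasive strategies of [12] with a simulation argument in the style of [4].

**Lemma 2.** *Fix a $k$-proof protocol and $G\in\mathcal G^*$. Let $L,C,R$ partition $\mathcal N$, with $0\le|C|<k$. Suppose that $j\in L$ and $i\in R$ meet in round $m$, and that no edge joins $L$ to $R$ in the next $D\le\infty$ rounds. Suppose also that either*

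- *(A) the protocol is deterministic until the first deviation, or*
- *(B) $m=1$, and $\{i,j\}$ is the only edge of $G^1$ between $L$ and $R$.*

*Then, in the evasive run where $i$ defects on $j$ in round $m$,*
$$\sum_{v\in C}\ell(v)\ge1-3\xi,\qquad\text{where }\ \xi=\frac{n^2(\pi+1)\delta^D}{1-\delta}.$$

*Proof.* Changing one individual action changes the total utility of any set of agents by at most $\pi+1$. Hence the rounds after $m+D$ contribute at most $\xi$ to any comparison below. Let $\ell_L$ and $\ell_R$ be the losses of $C$ on its edges to $L$ and to $R$, up to round $m+D$.

A coalition that contains $C$ can present different runs to the two sides. It keeps two copies of every agent of $C$. The first copies interact with each other, with the real $L$ and with a simulated $R$. The second copies interact with each other, with the real $R$ and with a simulated $L$. Actions between members of the coalition are only simulated, and in reality the members cooperate.

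No edge joins $L$ to $R$ in rounds $m+1,\dots,m+D$. So each of the two systems has the distribution of its intended run up to round $m+D$, provided that it does at the end of round $m$. We use this in two deviations.

*First deviation.* The coalition $C\cup\{i\}$ lets $i$ defect on $j$. It presents the evasive run to $L$ and the honest run to $R$.

Under (A), all states at the end of round $m$ are known in both runs, so the simulated agents can be initialized then. The real agents already have the required states. Under (B), both systems start in round 1. The action of the real $j$ towards $i$ is handed to the simulated $i$, and the real $i$ proceeds as if its exchange had been with the simulated $j$.

The coalition gains 1 from the defection and loses $\ell_L$ on the edges between $C$ and $L$. All its other exchanges up to round $m+D$ are cooperative. Since the protocol is $k$-proof, $\ell_L\ge1-\xi$.

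*Second deviation.* The coalition $C\cup\{j\}$ presents the honest run to $L$ and the evasive run to $R$, although $i$ does not defect. This is possible because an evasive $i$ continues exactly as an honest $i$ would.

Under (A), the simulated agents are initialized as before. Under (B), the simulated $j$ is told that $i$ defected, and its round-1 action towards $i$ is sent to the real $i$. The real $j$ proceeds as if its exchange had been with the simulated $i$.

The coalition loses $\ell_R$ on the edges between $C$ and $R$, and all its other exchanges up to round $m+D$ are cooperative. Hence $\ell_R\ge-\xi$.

In the evasive run, the total loss of $C$ on its internal edges is non-negative, and its loss after round $m+D$ is at least $-\xi$. Adding the four bounds proves the lemma. ∎

**Theorem 3.** *For every $n\ge3$, there is an $(n-1)$-timely $G$ with a meeting of agents $i$ and $j$ that has the following property. If $G\in\mathcal G^*$, then in the corresponding evasive run of every 2-proof protocol, $\ell(v)\ge1$ for each of the $n-2$ agents $v\notin\{i,j\}$.*

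*Proof.* In every round, let the graph be the same path through all agents, with ends $j$ and $i$. Add the edge $\{i,j\}$ in round 1 only. Path edges recur in every round, and the path provides both POs for the extra edge by round $n$. For each inner agent $v$, apply Lemma 2 under (B), with $C=\{v\}$ and $D=\infty$. ∎

Theorem 3 holds for all utilities and discount factors. It also covers protocols that are randomized, non-safe or non-bounded.

### 5.2 Need for Redundancy

Let $G-C$ be the evolving graph obtained by deleting the agents of $C$. We call the adversary *$k$-redundant with delay $\rho$* if $G-C$ is $\rho$-timely for every $G\in\mathcal G^*$ and every $C$ with $|C|<k$. It is *$k$-redundant* if this holds for some $\rho$. This formalizes the proposal of [12]: neither the punisher nor the route to it involves an accomplice.

**Theorem 4.** *If the adversary is not $k$-redundant, then no $k$-proof protocol that is deterministic until the first deviation spares bystanders.*

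*Proof.* Choose a finite $D$ with $3\xi<1$. There are $G\in\mathcal G^*$ and $C$ with $|C|<k$ such that $G-C$ is not $(n-1)D$-timely. By Proposition 1, it is not $D$-recurrent. So some cut $(L,R)$ of $G-C$ is crossed in a round $m$ and in none of the next $D$ rounds. Lemma 2 under (A) gives $\sum_{v\in C}\ell(v)>0$ for every $k$-proof protocol of the stated kind. ∎

### 5.3 A $\mathcal G^*$-OAPE that Spares Bystanders with Redundancy

With redundancy, interest can be charged to the offender alone. Let $\vec\sigma^{\rm red}$ be Algorithm 1 with $\min(|A_u(v)|,Q)$ replaced by the number of alarms of the form $(j,v)$ in $A_u(v)$. This number is at most $n-1$.

**Theorem 5.** *Suppose that the adversary is $k$-redundant with delay $\rho$ and that $\pi\ge p+q(n-1)$. Then $\vec\sigma^{\rm red}$ is safe and bounded, is deterministic until the first deviation, and enforces $k$-accountability. Its singleton strategies spare bystanders. With $b=2n$, the inequality holds for all $\delta$ sufficiently close to 1, and in particular if $\pi\le2$ and $20(n-1)r\le\pi-1$.*

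*Proof.* We follow the proof of Theorem 2. Fact 1 is unchanged. Fact 2 holds after every history, because there is no minimum, except that $(j,i)$ now adds $q$ only at meetings with $i$ itself.

For Fact 3, apply Lemma 1 to the $\rho$-timely graph $G-(K\setminus\{i\})$ and the coalition $\{i\}$. The agents that forward the alarm are again the outsiders. In at least $b-n+2$ windows of each epoch, one of them holds the alarm and meets $i$. The rest of the calculation is the same.

Until the first deviation, all messages are empty and all agents cooperate. In an evasive run, only $g_j(i)$ becomes positive and only $(j,i)$ is raised, so only $i$ is punished. Punishing costs the sender the same as cooperating, so bystanders lose nothing. The last claim is the calculation of Corollary 1 with $\kappa=1$. ∎

## 6 Enforcing Accountability for All Utilities

Our protocols depend on $\pi$. Against individual deviations, [12] gives one safe-bounded protocol that works for all utilities, provided that agents are patient enough. It assumes that agents know the degrees of their neighbours and that every $G^m$ stays connected when one agent is removed. We show that raising the connectivity to any fixed level does not extend this result to pairs.

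### 6.1 Need for Long Punishments

The degree of an offender does not reveal how many of its neighbours are accomplices. Outsiders that must complete a punishment by a deadline therefore have to risk punishing too much. When $\pi$ is close to 1, the excess accumulates. The idea of accumulating punishments comes from the distinguishability argument of [12].

Fix $d\ge2$ and $n\ge3d+2$. Divide the agents into a pair $K=\{i,i'\}$ and sets $X,Y,Z$ with $|X|=|Y|=d$. Let $H$ join $Z$ completely to $X\cup Y$, join $i$ to all of $X$, and join $i'$ to all of $Y$. For $x\in X$ and $y\in Y$, obtain $H_{xy}$ from $H$ by replacing $\{i,x\}$ and $\{i',y\}$ with $\{i,i'\}$. Let $\mathcal G_d$ consist of all sequences of these graphs.

Each graph stays connected after any $d-1$ or fewer agents are removed. Indeed, the survivors of $X\cup Y\cup Z$ are connected. If $i$ loses all its neighbours in $X$, then nobody else was removed, and $i$ reaches $Y$ through $i'$. The same holds for $i'$. By Proposition 1, the adversary $\mathcal G_d$ is therefore $d$-redundant.

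**Theorem 6.** *Let $\mathcal G^*=\mathcal G_d$, and suppose that before each round agents learn exactly the identities and degrees of their neighbours. If a safe 2-protocol of duration $T$ enforces 2-accountability for some $\delta$, then*
$$T\,d^{\,T}\ge\frac1{\pi-1}.$$
*Consequently, no single safe-bounded 2-protocol does so for all utilities, even if $\delta$ may depend on the utilities.*

*Proof.* Take the partition into $K$ and singletons. Let $\tau_s$ be the strategy in which, during rounds $1,\dots,s$, the members of $K$ cooperate with each other and defect on all other neighbours, and afterwards follow $\sigma_K$. The members also cooperate with each other under $\sigma_K$, because this is profitable and unobserved.

Let $V_s(G)$ be the expected number of punishments that $K$ receives after round $s$ under $\tau_s$, discounted to round $s$. These punishments end by round $s+T$. Hence $V_s(G)$ depends only on the first $s+T$ graphs, and
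$$M=\sup_{s,G}V_s(G)\le2dT.$$

We first compare $\tau_s$ with $\tau_{s+1}$. At an information set that a player reaches with positive probability by deviating alone, every consistent belief is the conditional distribution induced by that deviation [12, Proposition 2]. We may therefore average the equilibrium condition over the round-$(s+1)$ information sets reached by $\tau_s$.

Let $e\le2d$ be the number of edges leaving $K$ in round $s+1$. Let $P\le e$ be the expected number of punishments of $K$ in that round, which is the same under both strategies. The averaged condition is $-\pi V_s(G)/\delta\ge e-\pi P-\pi V_{s+1}(G)$. Hence
$$V_{s+1}(G)\ \ge\ \frac{V_s(G)}{\delta}-P+\frac e\pi\ \ge\ V_s(G)-\frac{2d(\pi-1)}{\pi}.\tag{2}$$
For $s=0$ we have $V_0=P=0$. Taking $G^1=H$ gives $M\ge2d/\pi$.

Fix $\eta>0$, choose $s$ and $G$ with $V_s(G)>M-\eta$, and let $s'=s+T$. Every $G'\in\mathcal G_d$ that agrees with $G$ up to round $s'$ has $V_s(G')=V_s(G)$. Applying (2) $T$ times gives, for all such $G'$,
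$$M-\eta-\frac{2dT(\pi-1)}{\pi}\ \le\ V_{s'}(G')\ \le\ M.\tag{3}$$

We now choose rounds $s'+1,\dots,s'+T$ of $G'$ one at a time. Let $W_t$ be the contribution of the first $t$ of these rounds to $V_{s'}(G')$, so that $W_0=0$.

Suppose that the first $t-1$ have been chosen. Agents $i$ and $i'$ always have degree $d$, and agents of $Z$ always have degree $2d$. So an agent $u\in X\cup Y$ learns the same information in every graph in which it is adjacent to $K$. Its probability of punishing its neighbour in $K$ in round $s'+t$ is therefore the same in all these graphs. Let $w_u$ be this probability multiplied by $\delta^t$.

The adversary could choose $H$ in this round, so
$$\sum_{u\in X\cup Y}w_u\le M-W_{t-1}.$$
Choose instead $H_{xy}$, where $x$ and $y$ maximize $w_u$ in $X$ and in $Y$ respectively. This removes at least a fraction $1/d$ of the sum. Thus $W_t-W_{t-1}\le(1-1/d)(M-W_{t-1})$, which means that $M-W_t\ge(M-W_{t-1})/d$.

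After $T$ rounds we have $V_{s'}(G')=W_T\le M-Md^{-T}$. Comparing this with (3) and letting $\eta\to0$ gives
$$\frac{2dT(\pi-1)}{\pi}\ge Md^{-T}\ge\frac{2d}{\pi}\,d^{-T},$$
which is the claimed inequality. The last statement follows by taking $\alpha=0$ and letting $\pi=\beta$ tend to 1. ∎

## 7 Discussion

For patient agents with known utilities, the networks that support accountability against individuals also support it against coalitions. Collusion raises the worst-case horizon $1/(1-\delta)$ to order $\rho\,k(n-k)/(\pi-1)$, for $k\le n/2$, $\rho\ge3$ and $\pi\le2$. It can also force every bystander to pay for one defection. Redundant routes remove the harm to bystanders and the dependence on $k$.

Several questions remain. For small $k$, we determine the threshold only up to a constant factor. If optimality is required under all beliefs, our general bound uses $n(n-1)$ in place of $Q$, and we do not know whether this loss is needed. Theorem 4 assumes determinism until the first deviation. Agents that exchange random secrets might later authenticate messages across a small cut, and so spare bystanders in more networks. Finally, Theorem 6 requires punishments to be bounded also when the pair follows its own strategy. It leaves open whether a single safe but non-bounded protocol can resist coalitions for all utilities.
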